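# Sharp limits on step size growth and operator regularity for the inertial subgradient extragradient method with a fixed point constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Tong studied a self-adaptive inertial subgradient extragradient method for finding a solution of a monotone Lipschitz variational inequality that is also a fixed point of a quasi-nonexpansive mapping with the demiclosedness property. We determine how far the Lipschitz assumption can be weakened. With the standard nonincreasing self-adaptive step, uniform continuity suffices in finite dimensions, for gradient operators, and when there is no fixed point constraint. In an infinite-dimensional Hilbert space, however, weak convergence fails for every concave non-Lipschitz modulus of continuity, even with a firmly nonexpansive mapping. For quasi-nonexpansive mappings the obstruction extends to other step sizes. Consider deterministic rules that see the mapping only through the iterates and produce bounded steps with $\lambda_{n+1}\le\lambda_n+p_n$. In infinite dimensions, some such rule gives weak convergence to a solution on all problems with a given non-Lipschitz modulus if and only if $p_n$ does not tend to zero.

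**Keywords:** Variational inequality; Fixed point constraint; Subgradient extragradient method; Self-adaptive step size; Modulus of continuity; Counterexample

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $A,T:H\to H$ we look for a point of

$$\Omega=VI(C,A)\cap \operatorname{Fix}(T),\qquad VI(C,A)=\{p\in C:\langle Ap,x-p\rangle\ge0\ \ \forall x\in C\}.\tag{1}$$

The classical method for monotone $A$ is Korpelevich's extragradient method [1]. Censor, Gibali and Reich [2] replaced its second projection by a projection onto a half-space. Adding a Mann step for $T$ and the inertial term of Alvarez and Attouch [3] gives the scheme used by Thong and Hieu [4] and by Tian and Tong [5]:

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ z_n=P_{H_n}(w_n-\lambda_nAy_n),\quad H_n=\{x:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\},\\ x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n.\end{cases}\tag{2}$$

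We fix arbitrary parameters in the range of [5, Theorem 3.4]:

$$0\le\alpha_n\le\alpha_{n+1}\le\tfrac14,\qquad 0<\beta\le\beta_n\le\tfrac12,\qquad 0<\mu<1.\tag{3}$$

Three ways of choosing $\lambda_n$ without a Lipschitz constant are relevant here. The first is a line search restarted at every iteration, as in [4]. With a line search, Denisov, Semenov and Chabak [6] obtained weak convergence for non-Lipschitz operators, also under a quasi-nonexpansive constraint.

The second is the nonincreasing self-adaptive rule (see [5, 7])

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},\qquad\lambda_1>0,\tag{4}$$

where the quotient is $+\infty$ if its denominator vanishes. Algorithm 2 of [5] prints $x_n$ in place of $w_n$, but the proof of Lemma 3.3 there uses (4). The two versions coincide when $\alpha_n\equiv0$.

The third lets the step grow. Liu and Yang [8] allow summable increments, and Chu, Liu and Huang [9] allow growth by factors $1+n^{-2}$. Wang, Liu and Yang [10] analyze a self-adaptive method for non-Lipschitz operators in Hilbert space. Ou, Themelis and Latafat [11] allow geometric growth for locally Lipschitz operators in $\mathbb R^d$. These four works have no fixed point constraint.

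Since (4) never uses the Lipschitz constant, one may expect the Lipschitz assumption in [5] to be removable, perhaps after letting the steps grow slowly. We prove the following.

* With rule (4), uniform continuity of $A$ suffices if $\dim H<\infty$, if $A$ is a gradient, or if $T=I$ (Theorem 3.4).
* Let $\dim H=\infty$ and fix a concave non-Lipschitz modulus. Every deterministic rule with bounded steps and $\lambda_{n+1}\le\lambda_n+p_n$, where $p_n\to0$ is prescribed, fails for some continuous quasi-nonexpansive $T$ with $I-T$ demiclosed at zero. The rule may know $A$ completely, but sees $T$ only through the iterates. If $p_n\not\to0$, a successful rule exists (Theorem 3.5).
* In the same setting, rule (4) fails even with a firmly nonexpansive $T$. The iterates have no weak limit, and a subsequence converges in norm to a point outside $VI(C,A)$ (Theorem 3.8).

We know of no earlier counterexample of either kind. The idea of moving an orbit along a sphere by many small projections comes from examples of weak but not strong convergence, notably Hundal's [12]; see also Genel and Lindenstrauss [13]. Here weak convergence itself fails, although $\Omega\ne\emptyset$. The mechanism is that $T$ acts on a faster time scale than $A$, as in the systems studied by Attouch and Czarnecki [14].

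Section 2 collects definitions and tools. Section 3 contains the theorems and their proofs, and Section 4 applies them to concrete rules.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $t_+=\max\{t,0\}$, and $N_C$ for the normal cone. A mapping $T$ is quasi-nonexpansive if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$. We say that $I-T$ is demiclosed at zero if $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$.

**Definition 2.1** A problem $(C,A,T)$ is *admissible* if $A$ is monotone and uniformly continuous on $H$, $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $\Omega\ne\emptyset$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\downarrow0$. Put

$$[A]_\omega=\sup_{0<\|x-y\|\le1}\frac{\|Ax-Ay\|}{\omega(\|x-y\|)}.$$

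If $A$ is $L$-Lipschitz, then $[A]_\omega\le L/\omega(1)$. If $A0=0$, then $\|Ax\|\le[A]_\omega\,\omega(1)(1+\|x\|)$.

**Lemma 2.2** ([15])

(i) *$\|P_Cx-q\|^2\le\|x-q\|^2-\|x-P_Cx\|^2$ for $x\in H$ and $q\in C$.*

(ii) *If $A:H\to H$ is monotone and continuous, then $A+N_C$ is maximally monotone with zero set $VI(C,A)$. Its resolvents are everywhere defined, and its graph is sequentially weak–strong closed.*

(iii) *If $T$ is nonexpansive, then $I-T$ is demiclosed at zero.*

(iv) *If $\lim\|x_n-p\|$ exists for each $p\in\Omega$, then at most one weak cluster point of $\{x_n\}$ lies in $\Omega$.*

**Lemma 2.3** ([6]) *For $w\in H$, the quantity $\|w-P_C(w-\lambda Aw)\|$ is nondecreasing in $\lambda>0$, and its quotient by $\lambda$ is nonincreasing.*

**Lemma 2.4** ([16]) *Let $\Phi$ be a continuous piecewise affine map, with finitely many pieces, between finite-dimensional spaces, and let $\Phi^{-1}(0)\ne\emptyset$. There is $c$ such that $\operatorname{dist}(x,\Phi^{-1}(0))\le c\|\Phi x\|$ whenever $\|\Phi x\|$ is small enough.*

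**Definition 2.5** A *penalty* is a finite or countable sum $B=\sum_i\tau_i(I-P_{D_i})$, where $\tau_i>0$ and the $D_i$ are closed half-spaces containing $0$. Its *weight* is $|B|=\sum_i\tau_i$, and its *normals* are the outer normals of the $D_i$.

If $|B|\le1$, then $I-B$ is a convex combination of $I$ and projections, so it is firmly nonexpansive. Since $\langle x-P_{D_i}x,x\rangle\ge\|x-P_{D_i}x\|^2$, the zero set of $B$ is $\bigcap_iD_i$.

**Lemma 2.6** *Let $\zeta_0=\zeta_1>0$ and*

$$\hat\zeta_n=\zeta_n+\alpha_n(\zeta_n-\zeta_{n-1}),\qquad\zeta_{n+1}=(1-\beta_n\gamma_n)\hat\zeta_n,$$

*where $0<\gamma_n\le\gamma\le\frac12$. Then $(1-\gamma)^n\zeta_0\le\hat\zeta_n\le\zeta_0$ and $\hat\zeta_{n+1}\le(1-\beta\gamma_n)\hat\zeta_n$. Moreover, $\zeta_n\to0$ if and only if $\sum\gamma_n=\infty$.*

*Proof* Put $\delta_n=1-\zeta_n/\zeta_{n-1}$, so $\delta_1=0$. If $\zeta_{n-1}>0$ and $0\le\delta_n\le\gamma$, then $1-\delta_n/2\le\hat\zeta_n/\zeta_n\le1$. Hence

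$$\beta\gamma_n\le\delta_{n+1}\le(\gamma_n+\delta_n)/2\le\gamma.$$

By induction these bounds hold for all $n$. They give $\hat\zeta_{n+1}\le\zeta_{n+1}\le\hat\zeta_n$ and $\beta\sum\gamma_n\le\sum\delta_n\le\sum\gamma_n$, and the assertions follow. □

## 3 Main results

### 3.1 Three lemmas

Consider (2) with arbitrary positive steps, and let $\nu=(1+\mu)/2$. Call an index $n$ *bad* if $\lambda_n\|Aw_n-Ay_n\|>\nu\|w_n-y_n\|$. Put $\eta_n=\lambda_n^2\|Aw_n-Ay_n\|^2/\nu$ for bad $n$, and $\eta_n=0$ otherwise. We use the energy from [3, 5],

$$\Gamma_n(q)=\|x_n-q\|^2-\alpha_n\|x_{n-1}-q\|^2+2\alpha_n\|x_n-x_{n-1}\|^2,$$

but we shall let the point $q$ move. Set

$$\tilde x_n=\frac{x_n-\alpha_nx_{n-1}}{1-\alpha_n},\qquad\Delta_n=\operatorname{diam}\{x_n,x_{n+1},\tilde x_n,w_n,y_n,z_n,Tz_n\}.$$

The bound $\|x_{n-1}-q\|^2\le2\|x_n-q\|^2+2\|x_n-x_{n-1}\|^2$ and direct expansion give

$$\tfrac12\|x_n-q\|^2\le\Gamma_n(q)\le\|x_n-q\|^2+\tfrac12\|x_n-x_{n-1}\|^2,\tag{5}$$

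$$\Gamma_n(q')-\Gamma_n(q)=(1-\alpha_n)\big(\|\tilde x_n-q'\|^2-\|\tilde x_n-q\|^2\big).\tag{6}$$

**Lemma 3.1** *There is $c_0>0$, depending only on $\beta$ and $\mu$, such that for all $q\in C$*

$$\begin{aligned}\Gamma_{n+1}(q)\le{}&\Gamma_n(q)-c_0\Delta_n^2-2\beta_n\lambda_n\langle Ay_n,y_n-q\rangle\\&+\beta_n\big(\|Tz_n-q\|^2-\|z_n-q\|^2\big)+\eta_n.\end{aligned}\tag{7}$$

*Proof* Let $U_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2$. Since $q,z_n\in H_n$, Lemma 2.2(i) and Young's inequality give

$$\begin{aligned}\|z_n-q\|^2+2\lambda_n\langle Ay_n,y_n-q\rangle&\le\|w_n-q\|^2-U_n+2\lambda_n\langle Aw_n-Ay_n,z_n-y_n\rangle\\&\le\|w_n-q\|^2-(1-\nu)U_n+\eta_n.\end{aligned}$$

Since $\beta_n\le\frac12$,

$$\|x_{n+1}-q\|^2\le(1-\beta_n)\|w_n-q\|^2+\beta_n\|Tz_n-q\|^2-\|x_{n+1}-w_n\|^2.$$

With $d_n=\|x_n-x_{n-1}\|$ we have $\|x_{n+1}-w_n\|^2\ge(1-\alpha_n)(d_{n+1}^2-\alpha_nd_n^2)$. Expanding $\|w_n-q\|^2$, we obtain

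$$\|w_n-q\|^2-\tfrac34\|x_{n+1}-w_n\|^2\le\Gamma_n(q)+\alpha_n\|x_n-q\|^2-\tfrac9{16}d_{n+1}^2.$$

Also $\Gamma_{n+1}(q)\le\|x_{n+1}-q\|^2-\alpha_n\|x_n-q\|^2+\frac12d_{n+1}^2$. Together these inequalities give (7) with

$$\tfrac1{16}d_{n+1}^2+\tfrac14\|x_{n+1}-w_n\|^2+\beta(1-\nu)U_n$$

in place of $c_0\Delta_n^2$. This expression dominates a multiple of $\Delta_n^2$, because $Tz_n-w_n=(x_{n+1}-w_n)/\beta_n$ and $\tilde x_n-x_n=(w_n-x_n)/(1-\alpha_n)$. □

Call an infinite set $\mathcal N\subset\mathbb N$ *solving* if all weak cluster points of $\{x_n\}_{n\in\mathcal N}$ lie in $\Omega$. Put $r_n=\|w_n-y_n\|/\lambda_n$.

**Lemma 3.2** *Let the problem be admissible, $\sup\lambda_n<\infty$, and $\sum_{n\text{ bad}}\lambda_n^2<\infty$.*

(i) *For $p\in\Omega$, $\lim\|x_n-p\|$ exists, and $\Delta_n^2$, $\eta_n$ and $\lambda_n\langle Ay_n,y_n-p\rangle$ are summable. All weak cluster points of $\{x_n\}$ lie in $C\cap\operatorname{Fix}(T)$, and at most one lies in $\Omega$.*

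(ii) *If $r_n\to0$ along an infinite set $\mathcal N$, then $\mathcal N$ is solving.*

(iii) *If $\mathcal N$ is solving and $\sum_{n\notin\mathcal N}\lambda_n<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* (i) A uniformly continuous operator on $H$ has at most linear growth, and $\|w_n-y_n\|\le2\|w_n-p\|+\lambda_n\|Aw_n\|$. By (5), $\eta_n\le c\lambda_n^2M_n$ for some constant $c$, where

$$M_n=1+\max\{\|x_0-p\|^2,\Gamma_1(p),\dots,\Gamma_n(p)\}.$$

As $\langle Ay_n,y_n-p\rangle\ge0$, (7) gives $M_{n+1}\le(1+c\lambda_n^2)M_n$ for bad $n$, and $M_{n+1}=M_n$ otherwise. So $\{M_n\}$ is bounded and $\sum\eta_n<\infty$. Now (7) yields the other two sums and the convergence of $\Gamma_n(p)$. For every $q$,

$$\Gamma_n(q)=(1-\textstyle\lim_k\alpha_k)\|x_n-q\|^2+o(1),\tag{8}$$

so $\|x_n-p\|$ converges. The remaining claims follow from $\Delta_n\to0$, demiclosedness and Lemma 2.2(iv).

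(ii) The vector

$$v_n=Ay_n-Aw_n+(w_n-y_n)/\lambda_n\in(A+N_C)y_n\tag{9}$$

tends to zero along $\mathcal N$. Apply Lemma 2.2(ii).

(iii) By (i), $x_n\rightharpoonup\bar x\in\Omega$ along $\mathcal N$. Suppose $x_{n_k}\rightharpoonup q$, and let $m_k$ be the least element of $\mathcal N$ with $m_k\ge n_k$. Since $q\in C\cap\operatorname{Fix}(T)$, summing (7) over $n_k\le n<m_k$ and using (8) gives

$$\|x_{m_k}-q\|^2\le\|x_{n_k}-q\|^2+o(1).$$

Put $\ell=\lim\|x_n-\bar x\|^2$. The left side tends to $\ell+\|q-\bar x\|^2$ and the right side to $\ell-\|q-\bar x\|^2$. Thus $q=\bar x$. □

Both counterexamples have $C=H$, so that $z_n=w_n-\lambda_nAy_n$. Fix a unit vector $e$. For $f\perp e$ define the skew operator

$$J_fx=\langle x,f\rangle e-\langle x,e\rangle f,\qquad\|J_f\|=\|f\|.$$

Let $e,u,f,f'$ be pairwise orthogonal, with $\|u\|=\|f'\|=1$ and $0<\|f\|\le1$. Let $0<\theta\le1$ and $0<\rho\le2$. Denote by $Q$ the union of the two arcs

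$$\rho(\cos t\,u+\sin t\,e),\qquad\rho(\cos t\,e+\sin t\,f'),\qquad0\le t\le\pi/2.$$

For $m\in\mathbb N$ and $0<h<1$, put $\phi=\pi/(2m)$, $\hat f=f/\|f\|$ and

$$\begin{gathered}a_j=\sin(j\phi)u-\cos(j\phi)e,\qquad\tau_j=h^{(j+1)/(m+1)},\\ Gx=\sqrt h\,\langle x,\hat f\rangle_+\hat f+\sum_{j=0}^{m-1}\tau_j\langle x,a_j\rangle_+a_j.\end{gathered}\tag{10}$$

Then $G$ is a penalty, and $|G|\to0$ as $h\to0$ for fixed $m$. The next lemma shows that, while the steps are small, $G$ carries the orbit along the first arc and $J_{f+\theta f'}$ carries it along the second.

**Lemma 3.3** *There are numbers $\Theta$, $m(\varepsilon)$ and $h_0(\varepsilon,\theta)>0$, otherwise depending only on $\beta$ and $\mu$, with the following property. Let $\varepsilon>0$, $m=m(\varepsilon)$ and $h\le h_0(\varepsilon,\theta)$. Suppose that:*

(a) *the iterations $n\ge N$ use $C=H$, $A=J_{f+\theta f'}+S$ and $T=I-B-G$, where $S$ is monotone, $B$ is a penalty, $|B|+|G|\le1$, and $S,B$ vanish on $Q\cup\{0\}$;*

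(b) *$\Gamma_N(0)\le5$ and no index $n\ge N$ is bad;*

(c) *for some $N'$, $\lambda_n\le h$ for $N\le n\le N'$ and $\sum_{n=N}^{N'}\lambda_n\ge\Theta/\theta$.*

*Then there are $n_2\ge n_1\ge N$ such that*

$$\max\{\Gamma_{n_1}(\rho e),\ \Gamma_{n_2}(\rho f')\}\le\Gamma_N(\rho u)+\varepsilon.$$

*Proof* Here $c$ denotes constants depending only on $\beta$ and $\mu$. Taking $q=0$ in (7) gives $\Gamma_n(0)\le5$ and $c_0\Delta_n^2\le5$ for $n\ge N$. Hence the seven points defining $\Delta_n$ have norm at most $c$. By (6),

$$0\le\Gamma_n(q)\le c,\qquad|\Gamma_n(q)-\Gamma_n(q')|\le c\|q-q'\|\qquad(\|q\|,\|q'\|\le3).\tag{11}$$

Let $P_j$ be the projection onto $\{x:\langle x,a_j\rangle\le0\}$. We apply (7), monotonicity and convexity of the squared norm. Since $Q\perp f$, we get for $q\in Q$

$$\begin{aligned}\Gamma_{n+1}(q)\le{}&\Gamma_n(q)-c_0\Delta_n^2-2\beta_n\lambda_n\langle J_{f+\theta f'}q,y_n\rangle-\beta\sqrt h\,\langle z_n,\hat f\rangle_+^2\\&+\beta_n\sum_i\tau_i\big(\|P_iz_n-q\|^2-\|z_n-q\|^2\big).\end{aligned}\tag{12}$$

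*The first arc.* Let $q_j=\rho(\cos(j\phi)u+\sin(j\phi)e)$. Then $\langle q_j,a_i\rangle\le0$ for $i\le j$. For $j<m$, the numbers $h$ and $\tau_i$ with $i>j$ are at most $\tau_jh^{1/(m+1)}$. So for $N\le n\le N'$,

$$\Gamma_{n+1}(q_j)\le\Gamma_n(q_j)-c_0\Delta_n^2-\beta\tau_j\langle z_n,a_j\rangle_+^2+cm\tau_jh^{1/(m+1)}.$$

Start from $(n,j)=(N,0)$ and proceed as follows while $j<m$.

* If $\langle\tilde x_n,a_j\rangle>2\phi$, increase $n$ by one. In this case $\Delta_n>\phi$ or $\langle z_n,a_j\rangle>\phi$. For $h$ small in terms of $m$, it follows that $\Gamma_{n+1}(q_j)\le\Gamma_n(q_j)-h$.
* Otherwise increase $j$ by one. Since $\|q_j-q_{j+1}-\rho\phi a_j\|\le\phi^2$, (6) gives
$$\Gamma_n(q_{j+1})-\Gamma_n(q_j)=2(1-\alpha_n)\langle\tilde x_n,q_j-q_{j+1}\rangle\le c\phi^2.$$

The total increase is at most $c/m$. By (11), $n$ is increased at most $c/h$ times, and the corresponding steps sum to at most $c$. If $\Theta$ is large, we therefore reach $j=m$ at an index $n_1\le N'$, with

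$$\Gamma_{n_1}(\rho e)\le\Gamma_N(\rho u)+c/m.$$

*The second arc.* Let $q(t)=\rho(\cos t\,e+\sin t\,f')$. For $t\in[0,\pi/2]$ we have $\langle q(t),a_i\rangle\le0$ for all $i$, so the sum in (12) is nonpositive. Moreover,

$$J_{f+\theta f'}q(t)=-\theta\dot q(t)-\rho\cos t\,f.$$

Set $t_{n_1}=0$ and $t_{n+1}=t_n+\theta\beta_n\lambda_n/(1-\alpha_n)$. For large $\Theta$, (c) gives $t_{N'+1}>\pi/2$. Let $n_2\le N'$ be the last index with $t_{n_2}\le\pi/2$. For $n_1\le n<n_2$, (6) yields

$$\Gamma_n(q(t_{n+1}))-\Gamma_n(q(t_n))\le-2\theta\beta_n\lambda_n\langle\dot q(t_{n+1}),\tilde x_n\rangle+c\lambda_n^2.$$

Add (12) at $q=q(t_{n+1})$. The terms containing $\dot q$ cancel up to $c\lambda_n\Delta_n$. With $s_n=\langle z_n,\hat f\rangle_+$ we obtain

$$\begin{aligned}\Gamma_{n+1}(q(t_{n+1}))-\Gamma_n(q(t_n))&\le c\lambda_n(\Delta_n+s_n+\lambda_n)-c_0\Delta_n^2-\beta\sqrt h\,s_n^2\\&\le c\lambda_n^2/\sqrt h\le c\sqrt h\,\lambda_n.\end{aligned}$$

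These errors sum to at most $c\sqrt h/\theta$, and $\pi/2-t_{n_2}\le h$. By (11),

$$\Gamma_{n_2}(\rho f')\le\Gamma_N(\rho u)+c/m+c\sqrt h/\theta.$$

It remains to choose $m$ large and then $h_0$ small. □

### 3.2 When uniform continuity suffices

**Theorem 3.4** *For an admissible problem, the sequence generated by (2) and (4) is bounded and has exactly one weak cluster point in $\Omega$. It converges weakly to that point in each of the following cases:* (i) *$A$ is Lipschitz;* (ii) *$\dim H<\infty$;* (iii) *$A$ is the gradient of a convex function;* (iv) *$T=I$.*

*Proof* At a bad index $\lambda_{n+1}<(\mu/\nu)\lambda_n$, so Lemma 3.2 applies. If $\inf\lambda_n>0$, then $r_n\to0$ and the sequence converges weakly to a point of $\Omega$. This covers (i), where $\lambda_n\ge\min\{\lambda_1,\mu/L\}$.

Otherwise $\mathcal N=\{n:\lambda_{n+1}<\lambda_n\}$ is infinite. Along it, $\mu r_n<\|Aw_n-Ay_n\|\to0$, so $\mathcal N$ is solving. This proves the first assertion. It also proves (ii), since the distance to each point of $\Omega$ converges.

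(iii) Let $A=\nabla\Phi$, $p\in\Omega$ and $\delta_n=\langle Ay_n,y_n-p\rangle\ge\Phi(y_n)-\min_C\Phi$. Choose positive $s_n\to0$ with $\sum\lambda_n\delta_n/s_n<\infty$. By weak lower semicontinuity, $\mathcal N\cup\{n:\delta_n\le s_n\}$ is solving. The steps outside this set are summable, so Lemma 3.2(iii) applies.

(iv) Fix $k\in\mathcal N$. Start from $\xi_k=y_k$ and $\xi_k^*=v_k$, given by (9), and define a proximal sequence by

$$\xi_n-\xi_{n+1}=\frac{\beta_n\lambda_n}{1-\alpha_n}\,\xi^*_{n+1},\qquad\xi^*_{n+1}\in(A+N_C)\xi_{n+1}\qquad(n\ge k).$$

Monotonicity gives $\|\xi_{n+1}^*\|\le\|\xi_n^*\|$ and $\langle Ay_n-\xi_{n+1}^*,y_n-\xi_{n+1}\rangle\ge0$. By (6) and (7),

$$\begin{aligned}\Gamma_{n+1}(\xi_{n+1})-\Gamma_n(\xi_n)&\le(1-\alpha_n)\big(2\langle\xi_n-\xi_{n+1},\tilde x_n-y_n\rangle-\|\xi_n-\xi_{n+1}\|^2\big)+\eta_n\\&\le\Delta_n^2+\eta_n.\end{aligned}$$

Hence $\sup_{n\ge k}(\|x_n-\xi_n\|+\|\xi_n^*\|)\to0$ as $k\to\infty$ in $\mathcal N$. By Lemma 2.2(ii), every weak cluster point of $\{x_n\}$ lies in $\Omega$. □

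### 3.3 The exact condition on step size growth

A *rule* specifies $\lambda_n>0$ as a function of $C$, $A$ and $x_0,\dots,x_n$. In particular, it may perform any line search involving $A$ and $P_C$. Fix $\bar\lambda>0$ and numbers $p_n\ge0$. A rule *has growth* $\{p_n\}$ if on every admissible problem

$$\lambda_n\le\bar\lambda,\qquad\lambda_{n+1}\le\lambda_n+p_n\qquad(n\ge1).$$

**Theorem 3.5** *Let $\dim H=\infty$ and let $\omega$ be a non-Lipschitz modulus.*

(i) *There are a monotone operator $A$, with $[A]_\omega\le1$ and four-dimensional range, and a point $x_0=x_1$ with the following property. For every rule with growth $\{p_n\}$, where $p_n\to0$, there is a continuous $T$ such that $(H,A,T)$ is admissible and (2) does not converge weakly to a point of $\Omega$.*

(ii) *If $p_n\not\to0$, some rule with growth $\{p_n\}$ makes (2) converge weakly to a point of $\Omega$ for all admissible problems and all starting points.*

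*Proof of* (i). *Step 1: the operator.* Take orthonormal vectors $e,u_0,g_1,g_2,g_3,f_1,f_2,\dots$. Let $\psi$ be the odd function with

$$\psi(t)=\sqrt{t\,\omega(\min\{t,1\})}\qquad(t\ge0).$$

On $(0,\infty)$, $\psi$ is concave and $\psi(t)/\sqrt t$ is nondecreasing. Also $\psi(t)/t\to\infty$ as $t\downarrow0$, and $\psi\le\omega/\sqrt{\omega(1)}$ on $[0,1]$. Put

$$F=a\sum_{j\ge1}2^{-j^2}f_j,\qquad Ax=J_Fx+a\psi(\langle x,g_1\rangle)g_1+a\langle x,g_2\rangle g_2.\tag{13}$$

Since $|\psi(s)-\psi(t)|\le2\psi(|s-t|)$, we can choose $a\in(0,1]$ with $[A]_\omega\le1$ and $a\bar\lambda\le\frac12$. Let $x_0=x_1=u_0+g_1+g_2+g_3$.

*Step 2: the mappings.* For $0\le k\le\infty$ we use mappings of the form

$$T^{(k)}x=x-\tfrac12\langle x,g_3\rangle g_3-\sum_{i=1}^k\chi_i(\langle x,g_3\rangle)G_ix.$$

Here $\chi_i:\mathbb R\to[0,1]$ is continuous with $\chi_i(0)=1$. Each $G_i$ is a penalty of the form (10), with $|G_i|\le2^{-i-1}$ and normals in $H'=\{g_1,g_2,g_3\}^\perp$.

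Such a mapping is continuous. Its fixed point set is the intersection of $g_3^\perp$ with all the half-spaces involved. The point $T^{(k)}x$ is a convex combination of $x$ and its projections onto these sets, so $T^{(k)}$ is quasi-nonexpansive. If $v_j\rightharpoonup v$ and $v_j-T^{(k)}v_j\to0$, then $\langle v_j,g_3\rangle\to0$, and hence $\sum_iG_iv_j\to0$. Lemma 2.2(iii) shows that $v$ is a fixed point. Finally $0\in\Omega$, so the problem is admissible.

Assume, for a contradiction, that the rule gives weak convergence to a point of $\Omega$ for every such mapping. Every zero of $A$ is orthogonal to $e,g_1,g_2$, so these three coordinates of $x_n$ then tend to zero.

*Step 3: three scalar coordinates.* Given the steps, the coordinates along $g_1,g_2,g_3$ and the component in $H'$ satisfy separate recurrences, except that the $g_3$-coordinate determines the values of the $\chi_i$.

By Lemma 2.6 with $\gamma_n=\frac12$, the numbers $\langle z_n,g_3\rangle$ are positive and strictly decreasing. They do not depend on the steps or on the $G_i$. Thus, for any $N$, we can choose $\chi_i$ so that $\chi_i(\langle z_n,g_3\rangle)$ is $0$ for $n<N$ and $1$ for $n\ge N$. We then say that $G_i$ is *switched on at $N$*.

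The $g_2$-coordinate obeys Lemma 2.6 with $\gamma_n=a\lambda_n(1-a\lambda_n)$. Since it tends to zero, $\sum\lambda_n=\infty$.

For the $g_1$-coordinate, let $w>0$, $y=w-a\lambda\psi(w)$ and $z=w-a\lambda\psi(y)$. If $y\le0$, then $z\ge w$. If $y=(1-s)w$ with $0<s<1$, then $z\ge(1-s\sqrt{1-s})w\ge w/2$. Writing $\zeta_n=\langle x_n,g_1\rangle$, we obtain by induction

$$\langle w_n,g_1\rangle\ge\tfrac34\zeta_n>0,\qquad\zeta_{n+1}\ge\tfrac12\zeta_n.$$

Suppose $\inf\lambda_n>0$. Since $\zeta_n\to0$, eventually $y\le-w$, so $z/w\ge a\lambda_n\psi(w)/w\to\infty$. Then $\zeta_{n+1}/\zeta_n\to\infty$, which is impossible. Thus in every run

$$\sum\lambda_n=\infty,\qquad\liminf\lambda_n=0.\tag{14}$$

*Step 4: repeated visits to $e$.* From now on $\Gamma_n$ refers to the components in $H'$. These follow (2) with the operator $J_F$, for which no index is bad. Hence $\Gamma_n(0)\le1$. By (5) and (6), $|\Gamma_n(q)-\Gamma_n(q')|\le6\|q-q'\|$ for unit vectors $q,q'\in H'$.

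We construct penalties $G_k$, unit vectors $u_k\in H'$ and increasing indices $M_k$ such that:

* $u_k$ and the normals of $G_1,\dots,G_k$ are finite combinations of $e,u_0,f_1,f_2,\dots$, and $u_k\perp e,F$;
* each such normal $b$ satisfies $\langle b,e\rangle\le0$, $\langle b,u_k\rangle\le0$ and $\langle b,F\rangle\ge0$;
* $G_1,\dots,G_k$ are switched on by time $M_k$, and $\Gamma_{M_k}(u_k)\le\frac18(1-2^{-k})$ in the run with $T^{(k)}$.

For $k=0$ take $M_0=1$. Suppose stage $k$ is complete. By (7), $\Gamma_n(u_k)$ is nonincreasing in the run with $T^{(k)}$. Put $\varepsilon=2^{-k-5}$.

Choose $l$ so large that $u_k$ and the normals so far involve no $f_j$ with $j>l$. Write $F=f+\theta f'$, where $f$ is the sum of the first $l$ terms of $F$, $\theta>0$ and $\|f'\|=1$. Let $u_{k+1}$ be the unit vector in the direction of

$$f_{l+1}-\langle F,f_{l+1}\rangle f/\|f\|^2.$$

As $l\to\infty$, both $f'$ and $u_{k+1}$ differ from $f_{l+1}$ by $o(1)$. We may therefore assume $6\|u_{k+1}-f'\|\le\varepsilon$.

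Let $G_{k+1}$ be (10) with $u=u_k$, $m=m(\varepsilon)$ and $h\le h_0(\varepsilon,\theta)$ so small that $|G_{k+1}|\le2^{-k-2}$. Every old or new normal $b$ is orthogonal to $f'$ and $f_{l+1}$, and satisfies $\langle b,e\rangle\le0\le\langle b,F\rangle=\langle b,f\rangle$. This gives the first two properties for $k+1$. It also shows that $G_1,\dots,G_k$ vanish on $Q$, where $\rho=1$.

Take an integer $L$ with $Lh/2\ge\Theta/\theta$. By (14) and $p_n\to0$, there is $N>M_k$ such that $\lambda_N\le h/2$ in the run with $T^{(k)}$, and $p_n\le h/(2L)$ for all $n\ge N$. Switch $G_{k+1}$ on at $N$. This changes neither $x_0,\dots,x_N$ nor $\lambda_N$.

We check condition (c) of Lemma 3.3 in the new run. If $\lambda_n\le h$ for all $n\ge N$, it follows from (14). Otherwise let $N'+1$ be the first index after $N$ with step larger than $h$. The growth bound forces the preceding $L$ indices to lie after $N$ and to have steps larger than $h/2$. So (c) holds again.

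Lemma 3.3 now gives $n_2\ge n_1\ge N$ with

$$\Gamma_{n_1}(e)\le\tfrac18,\qquad\Gamma_{n_2}(u_{k+1})\le\tfrac18(1-2^{-k})+2\varepsilon=\tfrac18(1-2^{-k-1}).$$

Set $M_{k+1}=n_2$. This completes the induction.

The run with $T^{(\infty)}$ agrees with the run with $T^{(k)}$ up to $x_{M_k}$. Hence $\Gamma_n(e)\le\frac18$ infinitely often. By (5), $\langle x_n,e\rangle\ge\frac12$ infinitely often, a contradiction.

*Proof of* (ii). Choose $\delta\in(0,\bar\lambda]$ such that $\mathcal N=\{n\ge2:p_{n-1}\ge\delta\}$ is infinite, and put $\lambda_1=\delta$. For $n\in\mathcal N$, let $\lambda_n$ be the largest of $\delta,\delta/2,\delta/4,\dots$ satisfying

$$\lambda\|Aw_n-Ay(\lambda)\|\le\mu\|w_n-y(\lambda)\|,\qquad y(\lambda)=P_C(w_n-\lambda Aw_n).\tag{15}$$

For the other $n\ge2$ put $\lambda_n=\min\{\lambda_{n-1},2^{-n}\}$.

The search terminates. Otherwise $y(\lambda)\to w_n$, and then $\|w_n-y(\lambda)\|/\lambda\to0$, along the trial values. Lemma 2.3 would give $y(\delta)=w_n$, so $\delta$ would have been accepted.

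The rule has growth $\{p_n\}$, no index in $\mathcal N$ is bad, and $\sum_{n\notin\mathcal N}\lambda_n<\infty$. So Lemma 3.2 applies. For $n\in\mathcal N$, either $\lambda_n=\delta$ and $r_n\le\Delta_n/\delta$, or $2\lambda_n$ was rejected. In the second case Lemma 2.3 gives

$$\|w_n-y(2\lambda_n)\|\le2\Delta_n,\qquad\mu r_n\le2\|Aw_n-Ay(2\lambda_n)\|.$$

Thus $r_n\to0$ along $\mathcal N$, and Lemma 3.2(ii), (iii) finish the proof. □

### 3.4 A firmly nonexpansive counterexample

The switches $\chi_i$ need not preserve nonexpansiveness. For rule (4) we now dispense with them, by arranging that the step drops sharply at a chosen iteration. Throughout this subsection $\dim H=\infty$, $C=H$, $\omega$ is a non-Lipschitz modulus, and the steps follow (4) with a fixed $\lambda_1$.

We use the following *continuity property*. Suppose $A,T$ are continuous and $Aw_n\ne0$ for all $n$. Then any finite part of the run depends continuously on the starting point and on perturbations of $A,T$ that are uniformly small on bounded sets. Indeed, $w_n\neq y_n$, and (4) reads

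$$\lambda_{n+1}^{-1}=\max\Big\{\lambda_n^{-1},\ \frac{\|Aw_n-Ay_n\|}{\mu\|w_n-y_n\|}\Big\}.$$

A *model* consists of a point $x_0=x_1$, a vector $f\perp e$ with $0<\|f\|<1$, a finite penalty $B$ with $|B|<1$, and a finite sum

$$Sx=\sum_i\psi_i(\langle x,b_i\rangle)b_i.$$

Each $\psi_i$ is continuous, nondecreasing and piecewise affine with finitely many pieces, and $\psi_i(0)=0$. We set $A=J_f+S$ and $T=I-B$.

Since $\langle Ax,x\rangle=\sum_i\psi_i(\langle x,b_i\rangle)\langle x,b_i\rangle$, every term of $S$ vanishes at a zero of $A$ or of $S$. Hence $K=\{x:Sx=Bx=0\}$ is a polyhedron, and $\Omega=K\cap\{e,f\}^\perp$ contains $0$. The run stays in the finite-dimensional span $E$ of $e,f,x_0$, the $b_i$ and the normals of $B$. By Theorem 3.4 it converges to some $x^*\in\Omega$.

A model is *good* if:

**(M1)** $Aw_n\ne0$ for all $n$;

**(M2)** $1<\|x^*\|<2$;

**(M3)** $K$ is described by finitely many inequalities $\langle b,x\rangle\le d$ with $b\in E$, each of one of the types

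$$\text{(I)}\ \ d=0,\ \ \langle b,e\rangle\le0\le\langle b,f\rangle;\qquad\text{(II)}\ \ 2|\langle b,e\rangle|+|\langle b,x^*\rangle|<d.$$

**Lemma 3.6** *For every model there are $c_1>0$ and $\gamma_1\in(0,1)$ such that $x_n,w_n,y_n,z_n$ lie within $c_1(1-\gamma_1)^n$ of $x^*$.*

*Proof* The maps $A,B$ are Lipschitz, so $\inf\lambda_n>0$ and there are finitely many bad indices. From $\lambda_n\|Aw_n\|\le\Delta_n$ and $\|Bz_n\|\le\Delta_n$ we get $\|Ax_{n+1}\|+\|Bx_{n+1}\|\le c\Delta_n$. For large $n$, Lemma 2.4 applied to $(A,B)$ on $E$ gives $p\in\Omega$ with $\|x_{n+1}-p\|\le c'\Delta_n$. By (5) and (7),

$$c_0\sum_{j>n}\Delta_j^2\le\Gamma_{n+1}(p)\le c''\Delta_n^2.$$

So the tails of $\sum\Delta_j^2$ decay geometrically, and therefore so does $\Delta_n$. □

**Lemma 3.7** *Let a good model, $\varepsilon>0$ and $n_0\in\mathbb N$ be given. There is a good model, marked by the superscript $+$, which is obtained by adding terms to $S$ and $B$ and vectors of $E^\perp$ to $f$ and $x_0$, such that*

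$$\|f^+-f\|+[S^+-S]_\omega+|B^+-B|+\|x_0^+-x_0\|<\varepsilon,\qquad\big|\|x^{*+}\|-\|x^*\|\big|<\varepsilon,$$

*and $\big\|x_n^+-\|x^*\|e\big\|<\varepsilon$ for some $n\ge n_0$.*

*Proof* Take orthonormal $g,g',f'\in E^\perp$.

*Step 1: a slowly decreasing coordinate.* Fix $\zeta_0>0$ and $0<\gamma<\min\{\gamma_1,\frac12\}$ with $\zeta_0+3\gamma<\min\{\varepsilon,1-|B|\}$. Add $\zeta_0g$ to the starting point and $\gamma\langle\cdot,g\rangle_+g$ to $B$. The steps and the components in $E$ do not change. The points $w_n,y_n,z_n$ have a common $g$-coordinate $\hat\zeta_n$, and Lemma 2.6 gives

$$\hat\zeta_n\downarrow0,\qquad\hat\zeta_n-\hat\zeta_{n+1}\ge\ell_n:=\beta\gamma\zeta_0(1-\gamma)^n.$$

By Lemma 3.6 we can fix $\kappa\in(0,\frac13]$ with $\mu(1+4\kappa^2)<\nu$ such that

$$\langle-g+v,\ X'-X\rangle\ge\ell_n/2\tag{16}$$

whenever $v\perp g$, $\|v\|\le3\kappa$, $n<n'$, $X\in\{w_n,y_n,z_n\}$ and $X'\in\{w_{n'},z_{n'}\}$. Note that $\|-g+v\|^2\le2$. Put $b_*=-g+\kappa x^*$.

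Next fix $\delta\in(0,1)$, small in terms of $\varepsilon$, $\kappa$ and the given model. Put $\rho=\|x^*\|-\delta$, $u=x^*/\|x^*\|$ and $m=m(\delta)$.

Four parameters remain. We take $N\ge n_0$ large, then $\theta$ small, then $h\le h_0(\delta,\theta)$ small, and finally $\sigma>0$ small. The symbol $o(1)$ denotes quantities that can be made arbitrarily small by choosing them in this order.

*Step 2: placing $w_N$ exactly.* With $G$ from (10), consider the starting point $x_0^+=x_0+\zeta_0g+\sigma g'$ and

$$A_1=J_{f+\theta f'}+S+\sigma\langle\cdot,g\rangle g+\sigma\langle\cdot,g'\rangle g',\qquad B_1=B+\gamma\langle\cdot,g\rangle_+g+G.$$

By the continuity property, (16) holds in this run for $n'\le N$, with $\ell_n/3$ on the right. Also $x_N$ and $z_{N-1}$ equal $x^*+o(1)$, and

$$w_N=x^*+\zeta g+\zeta'g'+\xi,\qquad\xi\perp g,g',\quad\|\xi\|/\ell_N=o(1),\quad0<\zeta=o(1).$$

The bound on $\xi$ uses $\gamma<\gamma_1$. Lemma 2.6 with $\gamma_n=\sigma\lambda_n(1-\sigma\lambda_n)$ gives $0<\zeta'\le\sigma$. Define

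$$s=\tfrac14(1+\alpha_N)\beta_{N-1}\gamma\ell_N,\qquad\bar b=b_*+\xi/s,\qquad\bar d=\langle\bar b,z_{N-1}\rangle-\ell_N/4,$$

$$B^+=B_1+\gamma(\langle\bar b,\cdot\rangle-\bar d)_+\bar b.$$

Then $\bar b=b_*+o(1)$ and $\bar d=\kappa\|x^*\|^2+o(1)>0$. So the added term is a penalty of weight at most $2\gamma$.

By (16) this term vanishes at $z_1,\dots,z_{N-2}$. At $z_{N-1}$ it equals $\gamma\ell_N\bar b/4$. It therefore leaves $\lambda_N$ and all $w_n,y_n,z_n$ with $n<N$ unchanged, and moves $w_N$ by $-s\bar b$. From now on

$$w_N=(1-s\kappa)x^*+(\zeta+s)g+\zeta'g'.$$

Since the segment $[0,x^*]$ lies in $\Omega\cap E$, we have $A_1w_N=\sigma((\zeta+s)g+\zeta'g')$.

*Step 3: forcing the step down.* Put $r=\lambda_N\sigma(\zeta+s)$ and

$$Rx=\frac\mu h\min\{\langle b_*,x-w_N\rangle_+,\ r\}\,b_*,\qquad A^+=A_1+R.$$

The number $d_*=\langle b_*,w_N\rangle=\kappa\|x^*\|^2+o(1)$ is positive, so $R0=0$. This defines the new model, with $f^+=f+\theta f'$. Concavity and monotonicity of $\omega$ give

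$$[R]_\omega\le\frac{2\mu}h\cdot\frac r{\omega(r)}=o(1),$$

because $\sigma$ is chosen after $h$ and $\omega$ is non-Lipschitz. The first inequality of the lemma follows.

For $X=w_n$ or $X=y_n$ with $n<N$, we have $\langle b_*,w_N-X\rangle\ge\ell_N/3-2s>0$, since $s\le5\ell_N/64$. Thus $R$ vanishes at these points and at $w_N$, and the run up to $y_N$ is unchanged. Now

$$y_N-w_N=-r\Big(g+\frac{\zeta'}{\zeta+s}g'\Big),\qquad A^+y_N-A^+w_N=\frac{\mu r}hb_*+\sigma(y_N-w_N).$$

We have $\langle b_*,y_N-w_N\rangle=r>0$ and $\|b_*\|^2\ge1+\kappa^2$. For $\sigma\le\kappa s$ it follows that

$$\|A^+y_N-A^+w_N\|\ge\frac{\mu r}h\|b_*\|\ge\frac\mu h\|y_N-w_N\|.$$

Hence $\lambda_n\le h$ for all $n>N$. The Lipschitz constant $L^+$ of $A^+$ satisfies $hL^+\le\mu(1+4\kappa^2)+o(1)\le\nu$. Therefore no index $n>N$ is bad. Since $A^+$ is Lipschitz, $\sum\lambda_n=\infty$.

*Step 4: the visit to $e$.* We have $A^+y_N=o(1)$ and $B^+x^*=o(1)$, and $I-B^+$ is nonexpansive. So $x_N$ and $x_{N+1}$ equal $x^*+o(1)$, and

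$$\Gamma_{N+1}(0)\le5,\qquad\Gamma_{N+1}(\rho u)\le\delta^2+o(1).$$

The polyhedron $K^+$ is described by three groups of inequalities:

* the old ones, which hold on $Q$ by (M3);
* the homogeneous ones with normals $\pm g,\pm g',\hat f,a_0,\dots,a_{m-1}$, which are of type (I) for $f^+$;
* $\langle\bar b,x\rangle\le\bar d$ and $\langle b_*,x\rangle\le d_*$, which hold on $Q$ because there $\langle b_*,x\rangle\le\kappa\rho\|x^*\|<\kappa\|x^*\|^2$.

As $Q\perp g,g'$, the maps $S^+$ and $B^+-G$ vanish on $Q$. Lemma 3.3, started at $N+1$, gives $n_2\ge n_1>N$ with

$$\max\{\Gamma_{n_1}(\rho e),\Gamma_{n_2}(\rho f')\}\le\delta^2+\delta+o(1).$$

Consider $p=\rho(f'-\theta f/\|f\|^2)$. It is orthogonal to $e$ and $f^+$. It satisfies each homogeneous inequality, whose normal has $\langle b,f'\rangle=0$ and $\langle b,f\rangle\ge0$. It satisfies the others because for them $\langle b,p\rangle=o(1)$. So $p\in\Omega^+$. By (11) and (7), $\Gamma_n(p)\le3\delta$ for all $n\ge n_2$. By (5),

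$$\|x_{n_1}^+-\rho e\|\le3\sqrt\delta,\qquad\|x^{*+}-\rho f'\|\le3\sqrt\delta.$$

For small $\delta$ this gives (M2) and the remaining inequalities of the lemma.

Old inequalities of type (I) keep their type. For each inhomogeneous inequality, $d-2|\langle b,e\rangle|$ has a positive lower bound independent of $\delta$, while $|\langle b,x^{*+}\rangle|\le3\sqrt\delta\|b\|+o(1)$. So (M3) holds for small $\delta$.

Finally, the only term of $A^+$ or $B^+$ involving $g'$ is $\sigma\langle\cdot,g'\rangle g'$. By Lemma 2.6, $\langle A^+w_n,g'\rangle>0$ for all $n$, which is (M1). □

**Theorem 3.8** *Let $\dim H=\infty$, let $\omega$ be a non-Lipschitz modulus, and let $\lambda_1>0$. There are an admissible problem $(H,A,T)$ and a point $x_0=x_1$ such that:*

(i) *$[A]_\omega\le1$, and $A$ is the sum of a skew operator of rank two and the gradient of a convex function;*

(ii) *$T$ is firmly nonexpansive;*

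(iii) *the sequence generated by (2) and (4) has no weak limit, and a subsequence converges in norm to a point outside $VI(H,A)$.*

*Proof* Take pairwise orthogonal $e,u,g,f$ with $\|u\|=\|g\|=1$. Put $S=\sigma\langle\cdot,g\rangle g$, $B=0$ and $x_0=\frac32u+g$. Choose $f\neq0$ and $\sigma>0$ so small that $\|f\|<1$, $\sigma\lambda_1<1$ and $[J_f+S]_\omega\le\frac12$. By Lemma 2.6 this is a good model with $x^*=\frac32u$.

Apply Lemma 3.7 repeatedly, with $n_0=k$ and $\varepsilon_k\le2^{-k}$. The norms $\rho_k$ of the limits of the successive models converge to some $\rho\ge1$. In model $k+1$ there are indices $n_k,n_k'\ge k$ with

$$\|x_{n_k}-\rho_ke\|<2^{-k},\qquad|\langle x_{n_k'},e\rangle|<2^{-k}.\tag{17}$$

The second index exists because the limit of that model is orthogonal to $e$. By (M1) and the continuity property, (17) survives all sufficiently small perturbations of model $k+1$. We choose the later $\varepsilon_j$ so that their total effect is such a perturbation. This puts only finitely many upper bounds on each $\varepsilon_j$. We also require $(1+1/\omega(1))\sum\varepsilon_k\le\frac12$.

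The starting points converge. The operators converge, uniformly on bounded sets, to $A=J_f+S$ and $T=I-B$, where $f\ne0$, $[A]_\omega\le1$ and $B$ is a penalty with $|B|\le1$. As such a limit of gradients of convex functions, $S$ is the gradient of a convex function. Since $0\in\Omega$, the problem is admissible, and (i), (ii) hold.

The limiting run satisfies (17) for every $k$. Hence $x_{n_k}\to\rho e$ while $\langle x_{n_k'},e\rangle\to0$, so there is no weak limit. By (M3), $S(\rho e)=0$. Thus $A(\rho e)=-\rho f\ne0$. □

**Corollary 3.9** *Let $\dim H=\infty$ and let $\omega$ be a modulus. The method (2), (4) converges weakly from all starting points on all admissible problems with $[A]_\omega\le1$ if and only if $\omega(t)=O(t)$. This remains true if $T$ is required to be firmly nonexpansive.*

*Proof* By concavity, $\omega(t)/t$ is either bounded or tends to infinity as $t\downarrow0$. In the first case $A$ is Lipschitz and Theorem 3.4(i) applies. In the second case Theorem 3.8 applies. □

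## 4 Examples

**Example 1** Let $H=\ell^2$ and take the parameters used in the experiments of [5]: $\alpha_n=\frac14$, $\beta_n=\mu=\frac12$ and initial step $\frac17$. Theorem 3.8 with $\omega(t)=t(1-\ln t)$ gives a counterexample whose operator is locally Hölder continuous of every exponent below one.

A solution can still be extracted from the run. The proof of Theorem 3.4 shows that $\liminf r_n=0$. Let $k(n)$ minimize $r_k+1/k$ over $k\le n$. Then $k(n)\to\infty$ and $r_{k(n)}\to0$, so by Lemma 3.2, $x_{k(n)}$ converges weakly to a point of $\Omega$.

**Example 2** Theorem 3.5(i) applies, with the explicit operator (13), to each of the following choices of steps in (2):

* the rule printed in [5], with $x_n$ in place of $w_n$;
* the summable increments of [8], and the growth factors $1+n^{-2}$ of [9];
* any prescribed sequence of steps tending to zero;
* the line search (15) started from the previous step.

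In contrast, the same line search restarted from a fixed $\delta$ at every iteration converges weakly on every admissible problem. This is the case $p_n\equiv\delta$ of Theorem 3.5(ii), in line with [6]. Thus reusing the previous step in a line search can destroy convergence.

## 5 Conclusion

In infinite dimensions, the Lipschitz assumption in the theorem of Tian and Tong cannot be replaced by any weaker concave modulus, even for firmly nonexpansive $T$. The failure needs infinite dimension, a nontrivial fixed point constraint and an operator that is not a gradient. For quasi-nonexpansive $T$, a bounded deterministic rule with prescribed increments $p_n$ can restore convergence exactly when $p_n\not\to0$. Our firmly nonexpansive counterexample is proved only for rule (4). We do not know whether every rule with $p_n\to0$ also fails for some nonexpansive $T$.
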